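# Masks That Stay Symmetric Pay Extra for Sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract**

The normalised minimax fidelity $F$ and mixing time $T$ of a symmetric uniform feedforward graph satisfy $F\le\frac83T$ (Tjandra et al., 2026). An autoregressive model, however, uses one causal mask at all lengths. We ask what a mask can achieve if it is symmetric at every length $n$, and we determine the optimal tradeoff up to constant factors. For every regular target $f>1$ up to a small linear function, the least mixing time compatible with $F\ge f(\log n)$ at all large lengths is
$$\Theta\Big(\log n\int_1^{\log n}f(u)\,\frac{du}{u}\Big).$$
Thus beating the fidelity of full attention by any constant factor costs mixing time $\Theta(\log n\log\log n)$, and logarithmic fidelity costs $\Theta(\log^2n)$. The frontier then jumps. A mask that sustains $F\ge(3+\varepsilon)\log_2n$ must have bounded range, and so mixes in time $\Theta(n)$. The optimal masks are random sets of offsets that record the number of diffusion steps in the low-order bits of the distance travelled.

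## 1. Introduction

Mixing time and minimax fidelity measure how quickly and how sharply a feedforward graph delivers its inputs to its sink (Vitvitskyi et al., 2025). Tjandra et al. (2026) showed that the two conflict in uniform graphs that are *symmetric*, that is, isomorphic to their reversal. Such graphs satisfy $F\le\frac83T$.

Their main examples include full, sliding-window, strided and LogSparse attention. These have a property that the bound does not use: each is one infinite pattern, all of whose prefixes are symmetric. This is the relevant kind of symmetry for a decoder, which cannot rewire earlier tokens when a new one arrives. It raises a question:

*How sharp and how fast can a causal mask be if it is symmetric at every length?*

Table 1 gives the answer. Throughout, $\log$ has base 2.

| Fidelity required at all large $n$ | Previous lower bound on $T$ | Optimal $T$ |
|---|---|---|
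| a constant in $(0,1]$ | $\Omega(1)$ | $\Theta(\log n)$ |
| a constant above $1$ | $\Omega(1)$ | $\Theta(\log n\log\log n)$ |
| $\log\log n$ | $\Omega(\log\log n)$ | $\Theta(\log n\,(\log\log n)^2)$ |
| $\log^\gamma n$, $0<\gamma<1$ | $\Omega(\log^\gamma n)$ | $\Theta(\log^{1+\gamma}n)$ |
| $c_0\log n$ | $\Omega(\log n)$ | $\Theta(\log^2n)$ |
| from $(3+\varepsilon)\log n$ to $\sqrt n/2$ | $\Omega(F)$ | $\Theta(n)$ |
| $\omega(\sqrt n)$ | $\Omega(F)$ | no such mask |

*Table 1. The frontier for uniform masks that are symmetric at every length. Here $c_0>0$ is an absolute constant.*

Our contributions are as follows.

- **Symmetry Means Translation Invariance.** A mask is symmetric at every length exactly when it is defined by one set of offsets (Theorem 4.1).
- **A Gap in Fidelity.** Finite offset sets have $F=\Theta(\sqrt n)$. Infinite ones have $F=O(\log n)$ at infinitely many lengths, even with arbitrary bounded edge weights (Theorem 5.2).
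- **The Frontier Below the Gap.** We prove a lower bound on mixing time for every regular fidelity target (Theorem 5.3) and construct masks that match it (Theorem 5.4).
- **Consequences for Standard Masks.** Among masks with $T=O(\log n)$, full attention has $F=1$ and all others have $\liminf F\le\pi/4$, which is sharp. LogSparse has polynomially small fidelity, although logarithmic fidelity is possible at the same order of mixing time (Section 6).

## 2. Related Work

Vitvitskyi et al. (2025) introduced both metrics. They found $F=1$ for full attention and $F\sim\sqrt{n/\pi}$ for the line graph. Sáez de Ocáriz Borde (2025) applied the metrics to multi-head attention. The closest work is Tjandra et al. (2026). We use their duality between fidelity and the backward walk, and Lemma 5.1 is a local form of their occupation-time argument. Sums of maximal transition probabilities were studied for reversible chains by Norris et al. (2014). We know of no earlier bound on fidelity that exploits the use of one offset set at all lengths.

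Our problem also concerns additive bases. The construction follows the probabilistic approach of Erdős and Tetali (1990) and uses the inequality of Janson (1990). In their setting the number of summands is fixed. Here it grows with the integer being represented and depends on its residue class. The constant $\pi/4$ comes from the classical lower bound for thin bases (Stöhr, 1955), and the example approaching it uses progressions with coprime differences, an idea of Cassels (1957). Nathanson (2009) surveys both.

## 3. Background

A *feedforward graph* on $\{1,\dots,n\}$ has edges $(j,i)$ only for $j\le i$. It has all self-loops, a unique source $1$ and a unique sink $n$. Its *reversal* has an edge $(n+1-i,\,n+1-j)$ for each edge $(j,i)$. A *mask* is a directed graph on the positive integers whose restriction $G_n$ to $\{1,\dots,n\}$ is feedforward for every $n$.

### 3.1. Mixing Time and Fidelity

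The diffusion matrix $\Delta$ is the row-normalised adjacency matrix. It is the transition matrix of the *backward walk*, which moves from a node to a uniformly chosen in-neighbour, possibly the node itself. Set
$$\phi_i=\sup_{t\ge0}\Delta^t_{ni},\qquad F(n)=n\min_{i\le n}\phi_i .$$
Let $T(n)$ be the least $t$ such that, from every start in $G_n$, the walk is at node $1$ at time $t$ with probability greater than $3/4$. For symmetric $G_n$ this is also the forward mixing time.

Edges have equal weight, except where we allow *$(c,d)$-constrained weights*. These are arbitrary values in $[c,d]$ with $c>0$, and they may depend on $n$ and on the input.

### 3.2. Fidelity Targets

For $f:[1,\infty)\to(1,\infty)$ put
$$H(\ell)=f(1)+\int_1^\ell f(u)\,\frac{du}u .$$
Call $f$ a *regular target* if $f$ is non-decreasing, $f(u)/u$ is non-increasing, and $f(\ell)/H(\ell)$ converges as $\ell\to\infty$. Examples are constants above $1$, $2+\ln u$, $2u^\gamma$ with $0<\gamma<1$, and $\max\{2,c_0u\}$. The two monotonicity conditions give, for $\ell\ge2$,
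$$f(\ell)\le H(\ell)\le(1+\ln\ell)f(\ell),\qquad H(\ell)-H(\ell/2)\ge f(\ell)/2. \tag{1}$$
Also $H\to\infty$, and $H(\ell)/\ell$ is non-increasing because $\ell H'=f\le H$.

## 4. Equivalence of Symmetry and Translation Invariance

**Theorem 4.1.** *All prefixes of a mask are symmetric if and only if there is a set $S$ of non-negative integers, containing $0$ and $1$, such that $(j,i)$ is an edge exactly when $i-j\in S$.*

*Proof.* Node $n-1$ is not a sink of $G_n$, so $(n-1,n)$ is an edge for every $n\ge2$. An isomorphism from $G_n$ to its reversal must therefore be increasing, and hence is the identity. It follows that $(j,n)$ is an edge exactly when $(1,n-j+1)$ is. Take $S=\{s:(1,s+1)\text{ is an edge}\}$. Conversely, reversal preserves $i-j$. □

From now on we identify a mask with its *offset set* $S$. Node $i$ has in-degree $k(i)=|S\cap[0,i)|$. Let $r_t(x)$ count the ordered $t$-tuples from $S$ with sum $x$. These tuples correspond to the walks from $n$ to $n-x$, so for $0\le x<n$,
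$$\frac{r_t(x)}{k(n)^t}\le\Delta^t_{n,n-x}\le\frac{r_t(x)}{k(n-x)^t}. \tag{2}$$

The next two lemmas control the mixing time.

**Lemma 4.2.** *If the mean of $S\cap[0,i)$ is at least $(i-1)/\tau$ for all $i\le n$, then $T(n)\le\lceil\tau\ln(4n)\rceil$.*

*Proof.* Each step multiplies the expected distance to node $1$ by at most $1-1/\tau$. Apply Markov's inequality. □

**Lemma 4.3.** *Let $m=\lceil\sqrt n\rceil$ and $R=\max\{1,\log(k(n)/k(m))\}$. For all large $n$,*
$$T(n)\ge\frac{\log^2n}{25R}.$$
*In particular, every offset set has $T(n)=\Omega(\log n)$.*

*Proof.* Let $b=(\log n)/(4R)$. Let $P$ be $\Delta$ with its first $m$ rows set to zero, and define the row vector $v(j)=\max\{k(j),k(m)\}^{-b}$.

List $S$ as $s_1<s_2<\cdots$. Fix $j$ and put $k_0=\max\{k(j),k(m)\}$. If $j+s_r>m$, then $k(j+s_r)\ge\max\{k_0,r\}$. Hence
$$(vP)(j)=\sum_{r:\ m<j+s_r\le n}k(j+s_r)^{-1-b}\le\sum_{r\ge1}\max\{k_0,r\}^{-1-b}\le\Big(1+\frac1b\Big)v(j).$$

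Start the walk from the uniform distribution, which is entrywise at most $k(n)^bv/n$. The probability that it first visits $[1,m]$ at time $t$ is then at most
$$\frac mn\Big(\frac{k(n)}{k(m)}\Big)^b\Big(1+\frac1b\Big)^t\le2n^{-1/4}\Big(1+\frac1b\Big)^t.$$
Summing over $t\le T(n)$ gives $\frac34\le2n^{-1/4}(1+b)e^{T(n)/b}$. Since $b\le\log n$, we get $T(n)\ge(\frac14-o(1))\,b\ln n$, which implies the claim. □

## 5. The Fidelity–Mixing Frontier

### 5.1. A Gap Between Finite and Infinite Masks

**Lemma 5.1.** *For $(c,d)$-constrained weights with $\kappa=d/c$, and every integer $X\ge1$,*
$$1-\frac{k(X)}{k(2X)}\le\frac{3\kappa}{F(3X)}.$$

*Proof.* Start the walk at $3X$. At a node $i\in(2X,3X]$ there are $k(i)-k(X)$ available offsets of size at least $X$. Each has probability at least $1/(\kappa k(i))$, and each takes the walk out of this interval permanently. So the exit probability per step is at least $p=(1-k(X)/k(2X))/\kappa$, and the expected time in the interval is at most $1/p$. That expected time is at least $\sum_{i>2X}\phi_i\ge F(3X)/3$. □

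**Theorem 5.2 (Gap).**

1. *If $S$ is finite, then $F(n)=\Theta(\sqrt n)$ and $T(n)=\Theta(n)$.*
2. *If $S$ is infinite, then $\liminf F(n)/\log n\le3$. With $(c,d)$-constrained weights the same holds with $3d/c$ in place of $3$.*

*Proof.* (1) Steps are bounded, and away from node $1$ the walk moves with probability at least $1/2$. Hence $T(n)=\Theta(n)$.

Let $\Sigma_t$ be a sum of $t$ independent uniform elements of $S$, whose mean is $\bar s$. Since $0,1\in S$, the lattice local central limit theorem applies. It gives $\max_x\mathbb P(\Sigma_t=x)=O(t^{-1/2})$, and $\mathbb P(\Sigma_{\lfloor x/\bar s\rfloor}=x)=\Omega(x^{-1/2})$ for large $x$. Every bounded $x$ is reached with positive probability by unit steps. So (2) gives $F(n)=\Omega(\sqrt n)$.

At the node $1+\max S$, both inequalities in (2) are equalities. Reaching this node takes $\Omega(n)$ steps, so $F(n)=O(\sqrt n)$.

(2) Let $\kappa=d/c$. Suppose that $F(n)\ge A\log n$ for all large $n$, where $\beta=3\kappa/A<1$. Lemma 5.1 gives $k(2^{j+1})\le k(2^j)/(1-\beta/j)$ for large $j$. Therefore $k(n)=O(\log^\beta n)$.

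Take a large $s\in S$ and set $n=2s$. The offset $s$ is available at every node of $(s,2s]$ and leaves that interval. Thus for $i>s$ and $t\ge t_0=\kappa k(n)\ln n$,
$$\Delta^t_{ni}\le\Big(1-\frac1{\kappa k(n)}\Big)^t\le\frac1n.$$
Since $F(n)>1$, each of $0,\dots,s-1$ must be a sum of fewer than $t_0$ offsets. Such a sum is determined by the multiplicity of each offset. So there are at most $(t_0+1)^{k(n)}=n^{o(1)}$ such sums, a contradiction. □

### 5.2. The Cost of Fidelity

**Theorem 5.3 (Lower Bound).** *Let $f$ be a regular target. If $F(n)\ge f(\log n)$ for all large $n$, then*
$$T(n)=\Omega\big(H(\log n)\log n\big).$$
*The implied constant may depend on $S$ and $f$.*

*Proof Sketch.* Most distances below $X$ need about $\log X/\log k(X)$ steps or more. At a greater length, the larger in-degree dilutes every one of these steps. To keep the fidelity above $1$, the ratio $\log X/\log k(X)$ must therefore keep increasing. Quantifying this bounds the growth of $k$, and Lemma 4.3 converts slow growth into slow mixing. Appendix A gives the full proof. □

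### 5.3. Tightness of the Frontier

**Theorem 5.4 (Construction).** *There is an absolute constant $c_0>0$ with the following property. For every regular target with $\lim f(u)/u\le c_0$, some offset set satisfies*
$$F(n)\ge f(\log n)\ \text{ for all large }n,\qquad T(n)=O\big(H(\log n)\log n\big).$$
*For $f(u)=\max\{2,c_0u\}$, its in-degrees are polylogarithmic.*

*Proof Sketch.* Suppose all offsets were $1$ modulo $q$. After $t$ steps the displacement would be $t$ modulo $q$, so the walk would be concentrated on a $1/q$ fraction of the nodes. We choose random offsets that almost have this property, with $q\asymp f(\ell)$ at scale $2^\ell$ and $\log k(2^\ell)\approx\int_1^\ell du/H(u)$.

Representing all distances at this scale requires $t\gtrsim\ell/\log k(2^\ell)$. Surviving dilution at greater lengths requires $t\lesssim H(\ell)$. The definition of $H$ leaves a window of width $\Omega(f(\ell))$ between these limits, which is enough to contain every residue modulo $q$. Appendix B gives the full proof. □

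Theorems 5.2–5.4 and Lemma 4.3 establish Table 1. The first row is attained by full attention, and the row with $T=\Theta(n)$ by the line graph.

## 6. Consequences for Standard Masks

At the fastest possible order of mixing, full attention is separated from every other mask.

**Theorem 6.1.** *If $S\ne\{0,1,2,\dots\}$ and $T(n)=O(\log n)$, then $\liminf F(n)\le\pi/4$. Conversely, for every $A<\pi/4$ some mask has $k(n)=O(\sqrt n)$, $T(n)=O(\log n)$ and $\liminf F(n)\ge A$.*

*Proof Sketch.* Fast mixing forces polynomial in-degree at infinitely many lengths. Fidelity bounded below then forces $S$ to be a basis of some order $h\ge2$ with $k(n)=O(n^{1/h})$. A generating-function argument bounds $\liminf F$ by $\Gamma(1+1/h)^h\le\pi/4$. See Appendix C. □

Two common sparse masks lie far below the frontier.

**Proposition 6.2.** *A strided mask $S=\{0,\dots,w\}\cup\{p,2p,\dots\}$ with fixed $w,p\ge1$, other than full attention, has $F(n)=O(1/n)$. The LogSparse mask $S=\{0,1,2,4,8,\dots\}$ has $T(n)=\Theta(\log^2n)$ and $F(n)=O(n^{-0.02})$.*

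The proof is in Appendix D. By comparison, Theorem 5.4 achieves $F=\Omega(\log n)$ with $T=O(\log^2n)$ and polylogarithmic in-degree.

## 7. Conclusion

Requiring symmetry at every length changes the tradeoff between sharpness and speed. Sustaining a fidelity above that of full attention costs at least a factor of order $\log n$ more mixing time than $F\le\frac83T$ predicts. Sustaining more than logarithmic fidelity costs linear mixing time.

Three limitations remain.

- **The Location of the Jump.** We place it between $c_0\log n$ and $3\log n$, but we do not determine the constant.
- **Explicit Masks.** The construction is random and asymptotic, and its constants are not optimised. We make no claim about practical context lengths.
- **Unbounded Position Biases.** The gap theorem allows bounded weights. Weights that decay with distance fall outside our results.

## Impact Statement

This work is a mathematical study of attention patterns. We foresee no direct societal consequences.

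## A. Proof of Theorem 5.3

**Lemma A.1.** *Let $X<Y$ be positive integers and let $\theta\ge0$. Suppose that $k(X)/k(Y)\le\rho<1$ and $k(X)^\theta\le\delta X$. Then*
$$(1-\delta)(1-\rho)\,F(X+Y)\le(1+Y/X)\,\rho^\theta.$$

*Proof.* Put $n=X+Y$. Since $0\in S$, at most $k(X)^\theta\le\delta X$ integers in $[0,X)$ are sums of at most $\theta$ offsets. For every other $x\in[0,X)$, (2) gives
$$\frac{F(n)}n\le\sum_{t>\theta}\frac{r_t(x)}{k(Y)^t}.$$
Sum over these $x$ and use $\sum_{x<X}r_t(x)\le k(X)^t$. □

By Lemma 4.3 and the bound $H(\ell)=O(\ell)$, the theorem follows from
$$\log\frac{k(n)}{k(\lceil\sqrt n\rceil)}=O\Big(\frac{\log n}{H(\log n)}\Big). \tag{3}$$

**Case 1: $\lim f/H>0$.** Here $f\to\infty$. For $X\ge\sqrt n$ and large $n$ we have $F(3X)\ge f(\frac12\log n)\ge\frac12f(\log n)$. Lemma 5.1 gives $\log(k(2X)/k(X))=O(1/H(\log n))$. Adding this over $O(\log n)$ doublings proves (3).

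**Case 2: $f/H\to0$.** Choose $\delta,\eta\in(0,\frac12)$ so small that $(1-2\delta)f(1)>2^\eta$ and $3(1-2\delta)>2^\eta+1$. Then choose $a\ge1$ so large that
$$(1-2\delta)\,y\,(1-2^{-a/y})>2^\eta+2^{-a/(2y)}\qquad\text{for all }y\ge f(1). \tag{4}$$
For $y\le3$ this is possible by the first condition. For $y\ge3$ it is possible by the second, because $y(1-2^{-a/y})$ increases with $y$.

Let $Y_0$ be large. Choose $0<\xi\le\eta/(16a)$ so small that the function $\theta(Y)=\frac12+\xi H(\log Y)$ satisfies $\theta(Y_0)\le\frac34$. The requirements on $Y_0$ below do not depend on $\xi$. We prove by induction that
$$k(Y)^{\theta(Y)}\le\delta Y\qquad\text{for all integers }Y\ge\delta^{-4}. \tag{5}$$
This gives $\log k(n)\le\log n/(\xi H(\log n))$, and hence (3).

For $Y\le Y_0$, (5) follows from $k(Y)\le Y$. For $Y>Y_0$, set
$$\ell=\log Y,\quad\theta=\theta(Y),\quad\rho=2^{-a/f(\ell)},\quad\lambda=\eta+\frac{a\theta}{f(\ell)},\quad X=\lceil2^{-\lambda}Y\rceil.$$
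By (1), $\lambda=O(\log\ell)$ uniformly in $\xi$. So for large $Y_0$ we have $f(\ell)/H(\ell)\le1/16$ and
$$\max\{\sqrt Y,\delta^{-4}\}\le X\le2^{\eta/2-\lambda}Y<Y.$$
Since $H'\le2f(\ell)/\ell$ on $[\ell/2,\ell]$ and $\xi H(\ell)\le\theta$,
$$\theta-\theta(X)\le\frac{2\xi\lambda f(\ell)}\ell=\frac2\ell\big(\eta\,\xi f(\ell)+a\xi\theta\big)\le\frac{\eta\theta}{4\ell}.$$
In particular $\theta(X)\ge\theta/2$, and the induction hypothesis gives $\log k(X)\le2\ell/\theta$. Therefore
$$k(X)^\theta\le2^{\eta/2}k(X)^{\theta(X)}\le2^{\eta/2}\delta X\le\rho^\theta\delta Y.$$

If (5) failed at $Y$, we would have $k(X)/k(Y)<\rho$. Apply Lemma A.1 with $2\delta$ in place of $\delta$, and use $F(X+Y)\ge f(\ell)$. This gives
$$(1-2\delta)(1-\rho)f(\ell)\le(1+2^\lambda)\rho^\theta\le\rho^{1/2}+2^\eta,$$
which contradicts (4). □

## B. Proof of Theorem 5.4

We prove the following statement: *there is an absolute $c_1>0$ such that, if $f\ge20$ and $\lim f(u)/u<1/50$, then some mask has $F(n)\ge c_1f(\log n)$ for large $n$ and $T(n)=O(H(\log n)\log n)$.* The theorem follows by applying it to $Cf$, where $C=\max\{20,1/c_1\}$ and $c_0=1/(51C)$.

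In this appendix implied constants are absolute. The meaning of "large" may depend on $f$ and on the random outcome.

### B.1. The Mask

Put $g(u)=\int_1^u dv/H(v)$, $K_u=2^{g(u)}$ and $N_j=K_j-K_{j-1}$. Concavity of $g$ gives
$$K_u\le K_v\,2^{(u-v)/H(v)}\qquad(u,v\ge1). \tag{6}$$
We have $20\le H(u)$ everywhere and $H(u)\le u/50$ for large $u$. Since $50\ln2>34$, for large $u\le v$,
$$K_u/K_v\le(u/v)^{34},\qquad u^{30}\le K_u\le2^{u/20}. \tag{7}$$
Since $H\to\infty$ and $H(u)/u$ is non-increasing, we also have
$$N_j\sim(\ln2)\frac{K_j}{H(j)},\qquad N_j\le\frac{K_\ell}{H(\ell)}\quad\text{for large }j\le\ell. \tag{8}$$

Call $[2^j,2^{j+1})$ *level $j$*. Let $q_j$ be the largest power of two that is at most $f(j)/20$. Let $Q_j$ be the least power of two that is at least $j^2$. Fix a large $j_0$. For $s$ in level $j\ge j_0$, define
$$a_s=\frac{N_jQ_j}{2^j}\,\mathbf 1[s\equiv1\bmod Q_j],\qquad b_s=\frac{N_jq_j}{2^jH(j)}\,\mathbf 1[s\equiv1\bmod q_j],\qquad p_s=a_s+b_s.$$
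Level $j$ has $a$-mass $N_j$ and $b$-mass $N_j/H(j)$. Moreover,
$$p_s\le4j^2K_j2^{-j}\le2^{-j/2}. \tag{9}$$
Let $S$ contain $0$ and $1$, and each $s\ge2^{j_0}$ independently with probability $p_s$.

### B.2. Degrees and Mixing Time

By (7), the levels in $(\ell2^{-i-1},\ell2^{-i}]$ have total $b$-mass at most $2^{i+1}2^{-34i}K_\ell/H(\ell)$. Summing over $i\ge0$ gives
$$\sum_{s<2^{\ell+1}}p_s\le K_\ell\big(1+3/H(\ell)\big). \tag{10}$$
Consider the number of offsets in level $\ell$, and the number in all levels up to $\ell$. By Chebyshev's inequality, each deviates from its mean by $K_\ell/\ell^2$ with probability $O(\ell^4/K_\ell)$, which is summable. So almost surely, for large $\ell$, level $\ell$ contains at least $N_\ell/2$ offsets and
$$k(2^{\ell+1})\le K_\ell\big(1+4/H(\ell)\big). \tag{11}$$

For a node $i$ in a large level $\ell$, the offsets in level $\ell-1$ make the mean available offset $\Omega(i/H(\ell))$. The finitely many remaining nodes above $1$ have the offset $1$. Lemma 4.2 gives $T(n)=O(H(\log n)\log n)$.

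Since $g(\ell)=o(\ell)$, (11) gives $k(n)=n^{o(1)}$. When $f$ grows linearly, $g$ grows logarithmically, so $k(n)$ is polylogarithmic.

### B.3. The Expected Number of Representations

Fix $x$ in a large level $\ell$. In B.3 and B.4, write $K,H,f$ for their values at $\ell$. Since $q_\ell\le f/20$, there is an integer $t=t(x)$ with
$$H-f/10\le t\le H-f/20,\qquad t\equiv x\pmod{q_\ell}. \tag{12}$$

Call a finite multiset *spread* if its $i$-th largest element has level at least $\ell-8i\log\ell$ for every $i$. Let $\mathcal R$ be the family of spread $t$-element sets of integers, all at least $2^{j_0}$, with sum $x$. Let $Z$ count the members of $\mathcal R$ contained in $S$, and let $\mu=\mathbb EZ$.

**Lemma B.1.** *We have $\mu=\Omega(f\,2^{-\ell}K^t/t!)$ and $\mu\ge\ell^9$.*

*Proof.* We choose $m=t-2$ summands, then one that corrects the residue, then one that completes the sum. Note that $H/2\le m\le H\le\ell$.

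*The first $m$ summands.* The levels in $(\sqrt\ell,\ell-6]$ have total $a$-mass $K'=K(1-O(1/H))$, so $(K/K')^m=O(1)$. Draw $m$ independent samples from these levels with probabilities $a_s/K'$. We bound three bad events.

- By (9), two samples coincide with probability at most $\ell^22^{-\sqrt\ell/2}=o(1)$.
- By (8), the expected sum is at most $m\,2^{\ell-4}K/(HK')$. So the sum exceeds $2^{\ell-2}$ with probability at most $\frac14+o(1)$.
- If spreadness fails at index $i$, then $m-i+1$ samples lie below level $\ell-8i\log\ell$. By (6), those levels have $a$-mass at most $K\ell^{-8i/H}$. Put $i'=\min\{i,m-i+1\}$, so that $i(m-i+1)\ge i'H/4$. The failure probability is at most
$$\binom m{i-1}(K/K')^m\,\ell^{-8i(m-i+1)/H}=O(\ell^{-i'}).$$
The sum over $i$ is $O(1/\ell)$.

Call an $m$-element set $M$ from these levels *good* if it is spread and its sum $\Sigma M$ is at most $2^{\ell-2}$. The three estimates give
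$$\sum_{M\text{ good}}\ \prod_{s\in M}a_s\ge\frac{(K')^m}{2\,m!}=\Omega\Big(\frac{K^m}{m!}\Big).$$

*The correcting summand.* Fix a good $M$ of positive weight. Each of its elements is $1$ modulo some $Q_j>\ell\ge q_\ell$, and hence is $1$ modulo $q_\ell$. Consider the integers $y$ with
$$y\equiv x-\Sigma M-1\pmod{Q_\ell}.$$
By (12) they are $1$ modulo $q_\ell$, and hence modulo $q_j$ for all $j\le\ell$.

In a level $j\in(\ell-H,\ell-3]$, these integers have $b$-mass
$$\frac{N_jq_j}{H(j)Q_\ell}\ge\frac{N_jf}{80HQ_\ell}.$$
By (6), the sum of $N_j$ over these levels is at least $K_{\ell-3}-K/2\ge K/3$. The total mass is therefore $\Omega(Kf/(HQ_\ell))$. By (9), excluding $y\in M$ removes at most $\ell2^{-\ell/4}$, which is negligible.

*The last summand.* The integer $z=x-\Sigma M-y$ lies in $(2^{\ell-1},2^{\ell+1})$ and is $1$ modulo $Q_\ell$. By (8), $a_z=\Omega(KQ_\ell2^{-\ell}/H)$.

The set $M\cup\{y,z\}$ has $t$ elements. It is spread, because $M$ is spread and $y,z$ have level above $\ell-2m$. Different pairs $(M,y)$ give different terms in the expansion of $\mu=\sum_{A\in\mathcal R}\prod_{s\in A}(a_s+b_s)$. Hence
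$$\mu=\Omega\Big(\frac{K^{t-2}}{(t-2)!}\cdot\frac{Kf}{HQ_\ell}\cdot\frac{KQ_\ell}{2^\ell H}\Big)=\Omega\Big(\frac{f\,K^t}{2^\ell\,t!}\Big).$$

For the second claim, let $\varepsilon=f/H\in[(1+\ln\ell)^{-1},1]$. By (1), $1/H(u)\ge(1+\varepsilon/2)/H$ for $u\le\ell/2$. Thus
$$t\int_{\sqrt\ell}^\ell\frac{du}{H(u)}\ge\Big(1-\frac\varepsilon{10}\Big)\Big(1+\frac\varepsilon4\Big)\ell-2\sqrt\ell\ge\ell+\frac{\varepsilon\ell}8-2\sqrt\ell\ge\ell.$$
Together with (7), this gives $K^t\ge2^\ell K_{\sqrt\ell}^t\ge2^\ell\ell^{15t}$. Since $t!\le\ell^t$, we obtain $\mu=\Omega(\ell^{14t})$, and so $\mu\ge\ell^9$. □

### B.4. Concentration

For a random set with independent memberships, Janson's inequality (Janson, 1990) states that
$$\mathbb P(Z\le\mu/2)\le e^{-\mu^2/(8D)},\qquad D=\sum_{A,B\in\mathcal R:\ A\cap B\ne\emptyset}\mathbb P(A\cup B\subseteq S).$$
The sum is over ordered pairs and includes $A=B$.

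Fix $A\in\mathcal R$ and $I\subset A$ with $1\le|I|=i<t$. If $B\in\mathcal R$ contains $I$, the largest element of $B\setminus I$ is determined by the other $t-i-1$ elements. It is among the $i+1$ largest elements of $B$. By spreadness and (9), its inclusion probability is at most $4K2^{-\ell}\ell^{8i+10}$.

By (10), the choices for the other elements have total weight at most
$$\frac{e^3K^{t-i-1}}{(t-i-1)!}\le\frac{e^3K^{t-i-1}\ell^{i+1}}{t!}.$$
There are at most $\ell^i$ choices of $I$. Lemma B.1 and $K\ge\ell^{30}$ now give
$$D\le\mu+O\Big(\mu\,\frac{K^t}{2^\ell t!}\Big)\sum_{i\ge1}\frac{\ell^{10i+11}}{K^i}=O(\mu^2\ell^{-9}).$$

So $\mathbb P(Z\le\mu/2)\le e^{-\Omega(\ell^9)}$. This is summable over all $\ell$ and all $2^\ell$ values of $x$ in level $\ell$. Since $r_t(x)\ge t!\,Z$, almost surely every large $x$ satisfies
$$r_{t(x)}(x)=\Omega\big(f(\ell)\,2^{-\ell}K_\ell^{t(x)}\big). \tag{13}$$

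### B.5. Fidelity at Every Length

Fix an outcome satisfying B.2 and (13). Let $n$ lie in level $L$, and let $x<n$ lie in a large level $\ell\le L$. Put $t=t(x)\le H(L)$. By (11) and (6),
$$k(n)^t\le e^4K_L^t\le e^4K_\ell^t\,2^{(L-\ell)t/H(\ell)}.$$
Then (2) and (13) give
$$\phi_{n-x}=\Omega\Big(f(\ell)\,2^{-L}\,2^{(L-\ell)(1-t/H(\ell))}\Big).$$
By (12) and (1), $1-t/H(\ell)\ge2/\ell$. The last factor is therefore at least $2^{2(L-\ell)/\ell}\ge L/\ell\ge f(L)/f(\ell)$. Hence $\phi_{n-x}=\Omega(f(\log n)/n)$.

For each of the finitely many remaining $x$, unit steps give $\phi_{n-x}\ge k(n)^{-x}=n^{-o(1)}$. This exceeds $f(\log n)/n$ for large $n$. Thus $F(n)\ge c_1f(\log n)$ for all large $n$. □

## C. Proof of Theorem 6.1

Let $S$ be infinite. For fixed $x\ge1$, let $h(x)$ be the least number of offsets with sum $x$. We have $r_t(x)\le(x+1)^t$ and $k(n-x)\ge k(n)-x$. So (2) gives, as $n\to\infty$,
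$$\phi_{n-x}\le\big(r_{h(x)}(x)+o(1)\big)\,k(n)^{-h(x)}. \tag{14}$$

**Upper bound.** If $T(n)=O(\log n)$, Lemma 4.3 gives $k(n)\ge n^\alpha$ for some $\alpha>0$ and all large $n$. Suppose $\liminf F(n)>A>0$. Then (14) forces $h(x)\le1/\alpha$ for every $x$.

Put $h=\max_xh(x)$, which is at least $2$ because $S$ omits some integer. Put $r=\min\{r_h(x):h(x)=h\}$. By (14), $k(n)\le(rn/A)^{1/h}$ for large $n$. At most $k(n)^{h-1}=o(n)$ integers $x<n$ have $h(x)<h$, so $r_h(x)\ge r$ on a set of density one.

Let $U(\sigma)=\sum_{s\in S}e^{-\sigma s}$. As $\sigma\downarrow0$,
$$U(\sigma)^h=\sum_xr_h(x)e^{-\sigma x}\ge\frac{r-o(1)}\sigma,$$
while
$$U(\sigma)=\sigma\int_0^\infty k(\lceil y\rceil)e^{-\sigma y}dy\le(1+o(1))\,\Gamma\Big(1+\frac1h\Big)\Big(\frac r{A\sigma}\Big)^{1/h}.$$
Hence $A\le\Gamma(1+1/h)^h$. This quantity is the power mean of order $1/h$ of a standard exponential variable, so it decreases with $h$. It is therefore at most $\Gamma(3/2)^2=\pi/4$.

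**Sharpness.** Fix a small $\varepsilon>0$ and a large $B$, and put $\lambda=1+\varepsilon$. Let $d_j$ be the least prime that is at least $\lambda^{j/2}/B$. By the prime number theorem, $d_j\sim\lambda^{j/2}/B$, so these primes are eventually distinct. Let $S$ contain the multiples of $d_j$ in $I_j=[\lambda^j,\lambda^{j+1})$ for every $j\ge0$. Then $k(n)\le(2B\sqrt\lambda+o(1))\sqrt n$.

For large $x$, split $[\varepsilon x,(\frac12-\varepsilon)x]$ into $O_\varepsilon(1)$ intervals on which $y\in I_i$ and $x-y\in I_j$ for fixed $i$ and $j$. These indices differ, because $(x-y)/y>\lambda$. By the Chinese remainder theorem, such an interval $J$ contains at least $|J|/(d_id_j)-1$ integers $y$ with $y,x-y\in S$. Counting both orders gives
$$r_2(x)\ge2B^2\int_\varepsilon^{1/2-\varepsilon}\frac{du}{\sqrt{u(1-u)}}-O_\varepsilon(1)$$
for all $x$ above some $x_0\ge1$.

Add $0,\dots,x_0$ to $S$. Apply (2) with $t=1$ for $x\le x_0$ and with $t=2$ otherwise. This gives
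$$\liminf F(n)\ge\frac1{2\lambda}\int_\varepsilon^{1/2-\varepsilon}\frac{du}{\sqrt{u(1-u)}}-O_\varepsilon(B^{-2}).$$
The right side tends to $\pi/4$ as $B\to\infty$ and then $\varepsilon\to0$. The mean available offset at node $i\ge2$ is $\Omega(i)$, so Lemma 4.2 gives $T(n)=O(\log n)$. □

## D. Proof of Proposition 6.2

A strided mask has $k(n)=\Theta(n)$. Applying (14) to any $x\notin S$ gives $F(n)=O(1/n)$.

For LogSparse, $k(n)=\log n+O(1)$ and the mean available offset at $i\ge2$ is $\Omega(i/\log i)$. Lemmas 4.2 and 4.3 give $T(n)=\Theta(\log^2n)$.

Let $u=\lfloor0.8\log n\rfloor$, $x=2^u-1$ and $k=k(n-x)$. By (2) and the identity $k^{-t}=k\int_0^\infty e^{-k\theta}\theta^t/t!\,d\theta$,
$$\phi_{n-x}\le k\int_0^\infty e^{-(k-1)\theta}W(\theta)\,d\theta,\qquad W(\theta)=\sum_{\sum_{j<u}m_j2^j=x}\ \prod_{j<u}\frac{\theta^{m_j}}{m_j!}.$$
Each tuple $(m_j)$ in the sum determines binary carries $c_j\ge0$ with $c_0=c_u=0$ and $c_j+m_j=1+2c_{j+1}$.

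For $w\ge1$, multiply the $j$-th factor by $w^{2c_{j+1}-2c_j}=w^{m_j-c_j-1}$. The product does not change. Given $c_j$, the number $m_j$ has the opposite parity. Summing the modified factor over $m_j$ therefore gives at most
$$\Lambda=\max\Big\{\frac{\sinh(\theta w)}w,\ \frac{\cosh(\theta w)}{w^2}\Big\}.$$
Hence $W(\theta)\le\Lambda^u$.

Take $w=\max\{1,1.2/\theta\}$. Then $\Lambda\le1.26\max\{\theta,\theta^2\}$ for $\theta\le1.2$, and $\Lambda=\cosh\theta$ for $\theta\ge1.2$. After multiplication by $e^{-1.24\theta}$, each bound is largest at $\theta=1.2$, where it is below $0.41$. Consequently
$$\phi_{n-x}\le\frac{k\,(0.41)^u}{k-1-1.24u}=O(n^{-1.02}),$$
and so $F(n)=O(n^{-0.02})$. □
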